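# Distributional Effects with Two-Sided Nonclassical Measurement Error: Identification from Moving Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify rank-rank correlations and transition matrices from one mismeasured report of an outcome and one of a treatment, with neither classical errors nor a functional form for the true variables. The errors may depend on each other and on both true values. They must be independent of the covariates given the true values, and the measurement kernel must be injective. We assume that, given the covariates, the true pair has a smooth positive density on a rectangle whose four edges the covariates move separately. Under large-support and completeness conditions, the joint distribution and the kernel are identified up to the order and monotone relabeling of the two variables. If each error depends only on its own true value and the errors are conditionally independent, two covariates suffice. When the rectangles slide over the whole plane, the completeness conditions hold for a generic smooth density and for every smooth location-scale model. Over a long but bounded range, the central part of the copula remains identified in these cases, while the tails need not be.

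## 1 Introduction

Rank-rank correlations and transition matrices describe the joint distribution of the permanent incomes of parents and children. Surveys often supply only one annual income for each generation. Callaway, Li, Murtazashvili and Tsyawo (2021), henceforth CLMT, show that this can be enough under two main conditions. The errors must be classical, and the conditional quantiles of both true incomes must be linear in covariates at every quantile level.

Both conditions are restrictive. Errors in reported earnings are mean reverting (Bound and Krueger, 1991). Annual income need not move one for one with permanent income (Haider and Solon, 2006). The gap between the two is also related to family background (Nybom and Stuhler, 2016), so the child's error may depend on the parents' true income. Linearity, for its part, is tied to one scale for income, although ranks are used to avoid choosing a scale.

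This paper identifies the same parameters without either condition. The two reports are drawn from an unknown Markov kernel given the two true values. We require only that the kernel be injective and not depend on the covariates. The true values have an unknown smooth, positive conditional density on a rectangle. Identification comes from covariates that move the edges of this rectangle separately.

There are three results.

1. Under a completeness condition, the conditional distribution function of the true values is identified at every *anchored* point. Roughly, a point is anchored if each quadrant around it contains a rich enough family of conditional supports. If all points are anchored, the whole model is identified, including the kernel. These statements hold up to the order and monotone relabeling of the variables (Theorem 1). Completeness is required of the true model only.
2. When the supports slide over a long enough range, these conditions hold away from the ends of the range, both for a generic density and for every smooth location-scale model (Theorem 2).
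3. Identification can fail at a level that has no conditional support below it. It can also fail when the two edges of a variable move together (Proposition 1 and Example 1).

Our assumptions do not nest those of CLMT. We need four continuous covariates, or two if the errors in the two reports arise separately. The covariates must also move the supports by several times their own length.

The argument has three steps. First, a function of the true values can be recovered stably from its regression on the covariates, in a norm that records integrals over rectangles. Together with injectivity, this shows that every regression function generated by a rival model is also generated by the true one. Second, such regression functions can vary sharply only in directions determined by the edges, so the two models have the same supports. Third, only one of them equals one when the support lies in a given quadrant and zero when it lies in another. That function is the conditional probability of the quadrant.

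### Related Work

CLMT build on Hausman, Liu, Luo and Palmer (2021), who identify linear quantile regression with a classical error in the outcome. Su (2026) adds an endogenous regressor and keeps both linearity and classical errors. In the mobility literature, Kitagawa, Nybom and Stuhler (2018) correct rank correlations by a small-variance approximation. An, Wang and Xiao (2022) study nonparametric elasticities under nonclassical error.

The standard route to an unrestricted kernel is that of Hu and Schennach (2008), which uses three variables that are independent given the latent one. We have two, the report and the covariate vector. Hu, Schennach and Shiu (2022) also use two, with a scalar latent variable and a monotone regression with an additive independent disturbance. Breunig and Martin (2021) use excluded covariates to recover a regression function from a nonclassically mismeasured outcome, again with an additive independent disturbance. Evdokimov and Zeleneev (2024) obtain approximate identification for small errors.

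The idea of identifying a mixture from moving supports comes from D'Haultfœuille and Février (2015), who use at least three conditionally independent variables. Zero patterns play a similar role in nonnegative matrix factorization (Donoho and Stodden, 2003). For latent vectors, Khemakhem et al. (2020) use auxiliary covariates, with conditionally independent exponential families and known additive noise. Barin-Pacela et al. (2024) use axis-aligned discontinuities, with a noiseless measurement map. We know of no earlier result that identifies a nonparametric latent vector and an arbitrary injective kernel from one report and excluded covariates.

Several of our tools are standard. The norm is that of Alexiewicz (1948), and the compactness argument follows the pattern of Peetre (1961). The oscillating test functions come from microlocal analysis. Theorem 2(a) is in the spirit of the generic completeness results of Andrews (2017). Theorem 2(b) is a relative of the local two-circles theorem of Berenstein and Gay (1986).

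### Organization of the paper

Section 2 defines the parameters, and Section 3 identifies them. Section 4 examines when the conditions hold and what happens when they fail. Section 5 concludes. Proofs are in the appendices.

## 2 Parameters of Interest

### Notation

We observe a report $W$, with values in a Euclidean space, and covariates $X\in\mathbb R^d$. The true value is $Z\in\mathbb R^p$. In the two-sided problem $Z=(Y^*,T^*)$ and $W=(Y,T)$. We allow any $p\ge1$, since the case $p=1$ is also used.

A rectangle is a product of nondegenerate intervals. Let $I=\prod_jI_j$ be the smallest rectangle containing all conditional supports of $Z$ given $X$. It is open under Assumption 2 below. Smooth means $C^\infty$, up to the boundary where there is one.

### 2.1 Conditional Distribution-type Parameters

We use the two classes of CLMT. The first consists of functionals of $F_{Y^*\mid T^*X}$, such as the poverty rate of children at a given parental income. These depend on the units of the true variables, so they require a normalization of the error.

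### 2.2 Copula-type Parameters

The second class consists of functionals of the unconditional copula $C$ of $(Y^*,T^*)$. The main examples are the rank-rank correlation and the cells of a transition matrix:
$$
\rho_S=12\int_0^1\!\!\int_0^1C(r,s)\,dr\,ds-3,\qquad
\theta_{TM}=\frac{C(r_2,s_2)-C(r_1,s_2)-C(r_2,s_1)+C(r_1,s_1)}{s_2-s_1}.
$$

These do not change under a *relabeling*, meaning a map $\Lambda(z)=(\Lambda_1(z_1),\dots,\Lambda_p(z_p))$ with each $\Lambda_j$ smooth and $\Lambda_j'>0$. A *symmetry* permutes the coordinates and reverses some of their signs. An unrestricted kernel can absorb either kind of map, so identification up to these maps is the most that can hold.

## 3 Identification

**Assumption 1 (Measurement Error).**

(i) $P(W\in\cdot\mid Z,X)=K(\cdot\mid Z)$ for a Markov kernel $K$ on $I$.

(ii) $\int K(\cdot\mid z)\,\nu(dz)\ne0$ for every nonzero finite signed measure $\nu$ with compact support in $I$.

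Part (i) excludes the covariates from the error mechanism. Part (ii) says that distinct compactly supported distributions of $Z$ give distinct distributions of $W$. No continuity or moment condition is placed on $K$.

Every additive error independent of $(Z,X)$ satisfies Assumption 1. Its characteristic function is nonzero near the origin, and the Fourier transform of $\nu$ is analytic. The assumption therefore also holds for $W=\Psi(Z)+U$ with $\Psi$ unknown, continuous and one-to-one. This allows mean reversion and an effect of parents' income on the child's error. It also holds if respondents tell the truth with probability above one half and otherwise report in an arbitrary way that depends on $Z$.

**Assumption 2 (Moving Support).** $X$ takes values in a connected open set $\mathcal X$, and every nonempty open subset of $\mathcal X$ has positive probability.

(i) Given $X=x$, $Z$ has a density $f(z\mid x)$ on $B(x)=\prod_j[\ell_j(x),u_j(x)]$, where $\ell_j<u_j$. The function $f$ is smooth and strictly positive on $\{(z,x):z\in B(x)\}$.

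(ii) The $2p$ *edges* $\ell_j,u_j$ are smooth. Their gradients are linearly independent at every $x$, and each edge has connected level sets.

The edges and the density are unknown. Some restriction like (i) is unavoidable, because otherwise $Z=W$ with no error would fit any data. The model that CLMT use for identification has bounded conditional supports, and their copula assumption makes these rectangles. Part (ii) requires $d\ge2p$. We call $(f,K)$ *admissible* if it satisfies Assumptions 1 and 2.

To state the completeness condition, let $J\subset I$ be a compact rectangle and put $\mathcal X_J=\{x:B(x)\subset J\}$. A *slice* of $J$ is obtained by fixing some coordinates, possibly none or all. A *face* of $B(x)$ is obtained by fixing some coordinates at edges. Integrals over a face use Lebesgue measure of its dimension. Integration over a point means evaluation.

**Definition 1.** A slice $\Sigma$ of $J$ is *complete* if $h=0$ a.e. is the only bounded function on $\Sigma$ such that
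$$
\int_Fh(z)f(z\mid x)\,dz=0
$$
for all $x\in\mathcal X_J$ and all faces $F\subset\Sigma$ of $B(x)$ with $\dim F=\dim\Sigma$. The rectangle $J$ is *complete* if all its slices are.

For $\Sigma=J$ this is ordinary bounded completeness of $Z$ given $X\in\mathcal X_J$. For a point, it says that the point is a corner of some support inside $J$. When $p=1$ there are no other slices. When $p=2$ the only others are horizontal and vertical segments.

**Assumption 3 (Completeness).** Every compact subset of $I$ lies in a complete rectangle.

**Definition 2.** The coordinate hyperplanes through $z\in I$ cut $I$ into $2^p$ open rectangles, the *orthants* at $z$. The point $z$ is *anchored* if, for each orthant $O$, every compact subset of $O$ lies in a complete rectangle contained in $O$.

Anchoring is a large-support condition. It does not require any covariate value at which $Z$ is nearly known. In Section 4, all supports have sides bounded away from zero.

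### 3.1 Identifying Parameters of Interest

**Theorem 1.** *Let $(f,K)$ satisfy Assumptions 1–3. Let $(\tilde f,\tilde K)$ be any admissible structure, with latent vector $\tilde Z\in\mathbb R^p$ and supports $\tilde B(x)$, that gives the same distribution of $(W,X)$. After a symmetry is applied to $\tilde Z$, there is a relabeling $\Lambda$ of $I$ with the following properties.*

*(a) $\tilde B(x)=\Lambda(B(x))$ for every $x$.*

*(b) If $z$ is anchored and $O$ is an orthant at $z$, then for every $x$,*
$$
P(\tilde Z\in\Lambda(O)\mid X=x)=P(Z\in O\mid X=x).
$$

*(c) If every point of $I$ is anchored, then $(\tilde Z,W,X)$ has the same distribution as $(\Lambda(Z),W,X)$.*

The proof is in Appendix A. Taking $p=2$ gives the two-sided result with dependent errors.

**Corollary 1.** *Let $Z=(Y^*,T^*)$ and $W=(Y,T)$ satisfy Assumptions 1–3. Among admissible structures, the following hold up to a symmetry.*

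*(a) $C$ is identified at the ranks of every anchored point. Hence a transition matrix is identified if the points of its grid of interior cutoffs are anchored.*

*(b) If all points with ranks in $[\varepsilon,1-\varepsilon]^2$ are anchored, every observationally equivalent value of $\rho_S$ is within $24\varepsilon^2$ of the true value.*

*(c) If all points are anchored, $C$ is identified. If one also imposes $E[W\mid Z]=Z$, then $F_{Y^*T^*\mid X}$ is identified with no remaining ambiguity.*

In case (c), $|\rho_S|$ is identified without any normalization. A mild convention removes the symmetry. Require each report to have a positive rank correlation with its own true value, larger than its absolute rank correlation with the other. By Theorem 1(c), at most one symmetry meets this requirement.

If the two errors arise separately, two covariates are enough.

**Corollary 2.** *Suppose that, given $(Y^*,T^*,X)$, the reports are independent with distributions $K_Y(\cdot\mid Y^*)$ and $K_T(\cdot\mid T^*)$. Suppose that $(Y^*,Y)$ and $(T^*,T)$ each satisfy Assumptions 1–3 with $p=1$, with every point anchored. Among models with this error structure and admissible margins, the distribution of $(Y^*,T^*,Y,T,X)$ is identified up to a strictly monotone transformation of each true variable.*

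The same two covariates may serve both margins. The conditional copula is unrestricted in Corollary 2. It may vary with $x$ and need not have a density.

**Remark 1.** Assumption 1(i) concerns the covariates that move the support. It allows a common unknown life-cycle loading. It does not allow a loading that varies with age when age is one of those covariates.

## 4 Completeness and Support Conditions

### 4.1 Sufficient Conditions

Consider supports that slide over $I$ while their side lengths vary.

**Assumption 4 (Sliding Supports).** The map from $x$ to the $2p$ edges is a diffeomorphism of $\mathcal X$ onto
$$
\{(\ell_j,u_j)_{j\le p}:\ \ell_j,u_j\in I_j,\quad L_j<u_j-\ell_j<L_j'\},
$$
where $0<L_j<L_j'\le\infty$ and $I_j$ has length greater than $2L_j$.

This map is unknown, and $L_j'-L_j$ may be arbitrarily small. For given edges, let $\mathcal F$ be the set of densities satisfying Assumption 2(i). Give it the topology of uniform convergence of all derivatives on compact sets.

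**Theorem 2.** *Suppose Assumptions 2 and 4 hold. In each case below, Assumption 3 holds, and $z$ is anchored whenever each $z_j$ is more than $2L_j$ from both ends of $I_j$.*

*(a) $f$ belongs to a certain dense $G_\delta$ subset of $\mathcal F$.*

*(b) $Z_j=\ell_j(X)+(u_j(X)-\ell_j(X))V_j$, where $V$ is independent of $X$ and has any smooth positive density on $[0,1]^p$.*

*In particular, if $I=\mathbb R^p$, every point is anchored in both cases.*

The proof is in Appendix B. The generic set in (a) does not depend on the kernel. So for a generic density, Theorem 1 applies under every injective kernel and against every admissible rival. In (b), the rivals need not be location-scale models.

### 4.2 Failures of Identification

The loss of identification near a finite end of the range is real.

**Proposition 1.** *Let $f$ satisfy Assumption 2. Suppose that $t\in\ell_j(\mathcal X)$ and $t<\inf_xu_j(x)$. Then there are observationally equivalent admissible structures $(f,K)$ and $(\tilde f,\tilde K)$, with the same supports, such that*
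$$
P(\tilde Z_j\le t\mid X=x)<P(Z_j\le t\mid X=x)\quad\text{whenever }\ell_j(x)<t.
$$
*No symmetry and relabeling carries one to the other.*

Under Assumption 4 this applies to every level within $L_j$ of a finite lower end, and by reflection to an upper end. Theorem 2 covers levels more than $2L_j$ from the ends. We do not settle the levels in between.

A large range is also not enough if the edges move together.

**Example 1.** Let $X$ be standard normal. Let $e_1,e_2$ be uniform on $[-\delta,\delta]$ and $v_1,v_2$ uniform on $[-1/\delta,1/\delta]$, with all five variables independent. Put $Y=X+e_1+v_1$ and $T=X+e_2+v_2$. The true pair could be $(X+e_1,X+e_2)$ or $(X+v_1,X+v_2)$. In both cases the errors are classical and each support slides over the whole line. As $\delta\to0$, the rank-rank correlation tends to one in the first case and to zero in the second.

## 5 Conclusion

One report per generation can identify rank mobility without classical errors or linear quantiles. What replaces them is an injective kernel, excluded covariates that move sharp support boundaries over a wide range, and a completeness condition that is generic for sliding supports.

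Our results concern identification only. We leave open rates of estimation, densities that vanish at the boundary, and whether fewer than four covariates can handle dependent errors.

## Appendix A. Proofs of Results in Section 3

### Notation

Write $Mg(x)=\int_{B(x)}g(z)f(z\mid x)\,dz$, and write $\tilde M$ for the same operator in the rival structure. Extend $f$ and $\tilde f$ smoothly a little beyond their domains. For $A\subset\{1,\dots,p\}$, put $r^A=\prod_{j\in A}r_j$ and $\partial^A=\prod_{j\in A}\partial/\partial z_j$. In the appendices, $C$ with no arguments denotes a constant.

For an integrable $g$ on a compact rectangle $J$, let
$$
\|g\|_J=\sup\Big\{\Big|\int_Rg\Big|:R\subset J\text{ a rectangle}\Big\},
$$
and let $\mathcal A(J)$ be the completion in this norm. The primitive $G(z)=\int_{J\cap(-\infty,z]}g$ satisfies $\|G\|_\infty\le\|g\|_J\le2^p\|G\|_\infty$. So $g\mapsto G$ identifies $\mathcal A(J)$ with the continuous functions that vanish on the lower faces of $J$. We use the same definitions on slices. For a point, $\mathcal A=\mathbb R$.

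Let $R\subset J$ be a rectangle with side lengths $r_j$, and let $k$ be smooth. For any continuous $G$ with $\partial_1\cdots\partial_pG=g$, integration by parts gives
$$
\int_Rkg=\sum_{F\text{ a face of }R}\pm\int_FG\,\partial^{A(F)}k,\tag{A1}
$$
where $A(F)$ is the set of free coordinates of $F$. Taking $G$ to be the primitive on $R$ gives
$$
\Big|\int_Rkg\Big|\le\|g\|_R\sum_Ar^A\sup_R|\partial^Ak|.\tag{A2}
$$
These formulas extend by continuity to $g\in\mathcal A(J)$. In particular, they define $Mg$ on $\mathcal X_J$.

We also need differences in $x$. Fix $x$ and a set $A$ of coordinates. For each $j\in A$, choose one of the two edges and let $s_j$ be its value. The edges are part of a local coordinate system, so each chosen edge can be raised by a small $r_j$ while all other edges stay fixed. Let $\Delta^A$ be the resulting mixed difference.

The indicator of $B(x)$ is a product. Raising the $j$th chosen edge changes its $j$th factor by plus or minus the indicator of $P_j=[s_j,s_j+r_j]$. The product rule for differences therefore gives
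$$
\Delta^AMg(x)=\sum_{D\subset A}\pm\int_{R_D}(\Delta^{A\setminus D}f)\,g.\tag{A3}
$$
Here $R_D$ is a rectangle whose $j$th side is $P_j$ for $j\in D$, and is the $j$th side of $B(x)$ for $j\notin A$. The weight $\Delta^{A\setminus D}f$ and its $z$-derivatives are $O(r^{A\setminus D})$, uniformly for $x$ in compact sets. The same formula holds for integrals over a face on which the coordinates in $A$ are free.

### Proof of Theorem 1

We use Lemma 2 of Appendix C. For each complete $J$ it gives a compact $S\subset\mathcal X_J$ and a constant $C$ such that every bounded $\tilde g$ has a counterpart $g\in\mathcal A(J)$ with
$$
Mg=\tilde M\tilde g\ \text{ on }\mathcal X_J,\qquad\|g\|_J\le C\sup_S|\tilde M\tilde g|.\tag{A4}
$$
Complex-valued $\tilde g$ are handled through their real and imaginary parts.

For $\sigma\in\{0,1\}^p$, let $c_\sigma(x)$ be the corner of $B(x)$ whose $j$th coordinate is $\ell_j(x)$ if $\sigma_j=0$ and $u_j(x)$ if $\sigma_j=1$. Let $V_\sigma(x)$ be the span of the gradients of its $p$ coordinates. Define $\tilde c_\sigma$ and $\tilde V_\sigma$ in the same way.

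*Step 1: each rival edge is a function of one true edge.* Fix $x_0$ and a complete $J$ containing $B(x_0)$ in its interior. Fix $a\in\mathbb R^p$ with no zero coordinate, and put $\varphi_\tau=a\cdot\tilde c_\tau$. We claim that, for every $\tau$,
$$
\nabla\varphi_\tau(x_0)\in\bigcup_\sigma V_\sigma(x_0).\tag{A5}
$$

Take $\tilde g_\lambda=\partial_1\cdots\partial_pe^{i\lambda a\cdot z}$ and apply (A1). Since no $a_j$ is zero, each face of positive dimension contributes $O(1/\lambda)$. Hence, locally uniformly in $x$,
$$
\tilde M\tilde g_\lambda(x)=\sum_\sigma\pm\tilde f(\tilde c_\sigma(x)\mid x)\,e^{i\lambda\varphi_\sigma(x)}+O(1/\lambda).
$$
By (A4), the counterparts $g_\lambda$ have uniformly bounded primitives $G_\lambda$.

Let $\chi\ge0$ be a nonzero smooth function supported near $x_0$. For $\sigma\ne\tau$, the gradient of $\varphi_\sigma-\varphi_\tau$ never vanishes. So, as $\lambda\to\infty$,
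$$
\int\chi e^{-i\lambda\varphi_\tau}\,\tilde M\tilde g_\lambda\,dx\longrightarrow\pm\int\chi\,\tilde f(\tilde c_\tau(x)\mid x)\,dx\ne0.\tag{A6}
$$

Suppose (A5) fails. Expand $Mg_\lambda$ by (A1), and consider the term of one face $F$. Choose a corner $c_\sigma$ of $F$. Since $\nabla\varphi_\tau(x_0)\notin V_\sigma(x_0)$, the functions $\varphi_\tau$ and $c_\sigma$ are part of a coordinate system near $x_0$.

Changing the coordinate $\varphi_\tau$ leaves the fixed coordinates of $F$ unchanged. It changes only the limits of integration and the smooth weight. The term is therefore Lipschitz in $\varphi_\tau$, with constant at most $C\|G_\lambda\|_\infty$. If $\chi$ has small enough support, one integration by parts shows that its integral against $\chi e^{-i\lambda\varphi_\tau}$ is $O(1/\lambda)$. Summing over faces contradicts (A6). This proves (A5).

The permitted vectors $a$ are dense, so $\tilde V_\tau(x_0)\subset\bigcup_\sigma V_\sigma(x_0)$. A real vector space contained in a finite union of subspaces lies in one of them. Each family consists of $2^p$ distinct spaces of dimension $p$, so the two families coincide.

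The lines spanned by single edge gradients are exactly the one-dimensional intersections of members of the family. Two distinct lines belong to the same coordinate $j$ exactly when no member contains both. Thus at each $x$ there is a unique bijection between rival and true edges that matches parallel gradients, and it preserves the pairs $\{\ell_j,u_j\}$.

The set of $x$ at which a given bijection works is closed. These finitely many sets partition the connected set $\mathcal X$, so one bijection works everywhere. After a symmetry, $\nabla\tilde\ell_j$ is parallel to $\nabla\ell_j$ and $\nabla\tilde u_j$ is parallel to $\nabla u_j$. Since level sets are connected,
$$
\tilde\ell_j=\alpha_{j0}(\ell_j),\qquad\tilde u_j=\alpha_{j1}(u_j)
$$
for smooth functions with nonvanishing derivatives. Write $\alpha_\sigma(y)=(\alpha_{j\sigma_j}(y_j))_j$, so that $\tilde c_\sigma=\alpha_\sigma\circ c_\sigma$.

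*Step 2: proof of (a).* Suppose $y=c_\sigma(x)=c_\tau(x')$. We show that $\alpha_\sigma(y)=\alpha_\tau(y)$.

Take a complete $J$ containing $B(x)$ and $B(x')$ in its interior, and put $P=\prod_j[y_j,y_j+\delta]$. Let $\tilde g$ be the uniform probability density on $\alpha_\sigma(P)$. Then $\sup_S|\tilde M\tilde g|$ is bounded as $\delta\to0$, and by (A4) so is $\|g\|_J$.

Raise the $p$ edges that meet at $c_\sigma(x)$ by $\delta$. By Step 1, only the corresponding rival edges move. Apply (A3) to both sides of $Mg=\tilde M\tilde g$ and bound the remainders by (A2). This gives
$$
f(y\mid x)\int_Pg=\pm\tilde f(\alpha_\sigma(y)\mid x)\int_{\alpha_\sigma(P)}\tilde g+O(\delta).
$$
The integral on the right equals one, so $\int_Pg$ stays away from zero. The same calculation at $x'$ gives
$$
f(y\mid x')\int_Pg=\pm\tilde f(\alpha_\tau(y)\mid x')\int_{\alpha_\tau(P)}\tilde g+O(\delta).
$$
If $\alpha_\tau(y)\ne\alpha_\sigma(y)$, the last integral is zero for small $\delta$. This is a contradiction.

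By Assumption 3, every point of $I$ is a corner, so the open sets $c_\sigma(\mathcal X)$ cover $I$. We can now define $\Lambda=\alpha_\sigma$ on $c_\sigma(\mathcal X)$ without ambiguity. This map is smooth, and its Jacobian is diagonal and nonsingular. Since $I$ is a rectangle, $\Lambda$ acts on each coordinate separately by a strictly monotone function. Each of these functions is increasing, because $\Lambda_j(\ell_j)=\tilde\ell_j<\tilde u_j=\Lambda_j(u_j)$. This proves (a).

*Step 3: proof of (b).* Let $O$ be an orthant at an anchored point. Take $\tilde g=\mathbf 1_{\Lambda(O)}$, and let $g_n$ be the sequence in Lemma 2.

If $B(x)$ lies in an orthant $O'$, then $\tilde B(x)\subset\Lambda(O')$ by (a). In that case $\tilde M\tilde g(x)=\mathbf 1\{O'=O\}=M\mathbf 1_O(x)$. By Lemma 1, $\|g_n-\mathbf 1_O\|_{J'}\to0$ for every complete $J'$ contained in an orthant.

Now let $J$ be any complete rectangle, and let $g$ be the limit of $g_n$ in $\mathcal A(J)$. By anchoring, $\int_Rg=\int_R\mathbf 1_O$ for every compact rectangle $R\subset J$ that lies in an orthant. Continuity of the primitive and additivity extend this to all $R\subset J$. Hence $g=\mathbf 1_O$, and $\tilde M\tilde g=M\mathbf 1_O$ on $\mathcal X_J$. The sets $\mathcal X_J$ cover $\mathcal X$, which proves (b).

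*Step 4: proof of (c).* By (a) and (b), $\tilde Z$ and $\Lambda(Z)$ have the same distribution given $X$. For a Borel set $E$, the bounded function $g(z)=K(E\mid z)-\tilde K(E\mid\Lambda(z))$ therefore satisfies $Mg=0$. Assumption 3 gives $g=0$ a.e., and the joint distributions agree. ∎

### Proof of Corollary 1

Average Theorem 1(b) over $X$. The four orthant probabilities at an anchored $z$ determine both ranks of $z$ and the value of the copula at those ranks. This proves (a).

For (b), any two copulas differ at $(r,s)$ by at most $\min\{r,1-r,s,1-s\}$. Here they agree on $[\varepsilon,1-\varepsilon]^2$. Each of the four remaining strips contributes at most $\varepsilon^2/2$ to the integral of their absolute difference. Multiplying the total by 12 gives the bound.

The first claim in (c) follows from (a). Under the mean normalization, Theorem 1(c) shows that the map from $Z$ to $\tilde Z$, including the symmetry, equals $E[W\mid Z]=Z$ almost surely. ∎

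### Proof of Corollary 2

Apply Theorem 1(c) to each margin. After monotone transformations, the two models have the same conditional margins and the same kernels a.e. The margins have densities, so we may take the kernels to be equal.

Let $\nu$ be the difference of the two distributions of $(Y^*,T^*)$ given $X=x$. It has compact support, and $(K_Y\otimes K_T)\nu=0$ for almost every $x$. Fix a Borel set $E$. The measure $A\mapsto\int\mathbf 1_A(y)K_T(E\mid t)\,\nu(dy,dt)$ is mapped to zero by $K_Y$, so it vanishes. Hence, for each $A$, the measure $\nu(A\times\cdot)$ is mapped to zero by $K_T$. It follows that $\nu=0$. ∎

## Appendix B. Proofs of Results in Section 4

### Proof of Theorem 2

Use the edges as coordinates for $x$. Call a compact rectangle $J=\prod_jJ_j\subset I$ *long* if $|J_j|>2L_j$ for all $j$. Every point of a long rectangle is a corner of a support inside it.

Long rectangles with rational vertices exhaust $I$. They also exhaust each orthant at the points named in the theorem. So it is enough to prove that these rectangles are complete.

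*Part (a).* Rescale each support to the unit cube. Then $\mathcal F$ is a $G_\delta$ subset of the Fréchet space $C^\infty([0,1]^p\times\mathcal X)$, and hence a Baire space. It suffices to show that, for a fixed long $J$, the densities that make $J$ complete form an open dense set.

By (A2), the inequality of Lemma 1(a) survives a small $C^p$ change in $f$ over the compact set $S$, with a larger constant. That inequality implies completeness. This proves openness.

For density, fix $f$ and choose
$$
L_j<m_j<m_j'<m_j''<\min\{L_j',|J_j|/2\}.
$$
Let $\chi:\mathcal X\to[0,1]$ be smooth with compact support, and equal to one whenever $B(x)\subset J$ and all side lengths lie in $[m_j,m_j'']$. Put $\eta(x)=\sum_j\eta_j(u_j-\ell_j)$, where $\eta_j$ is smooth, zero up to $m_j'$ and positive beyond it.

Let $\Pi(z,x)$ be a polynomial that approximates $f$ and its derivatives over the support of $\chi$. Let $f^\sharp$ be the density proportional to
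$$
\chi\,(\Pi+\epsilon\eta)+(1-\chi)f,\qquad\epsilon>0.
$$
For a close approximation and small $\epsilon$, $f^\sharp$ belongs to $\mathcal F$ and is as close to $f$ as we wish. We show that it makes $J$ complete.

We use an elementary fact. Suppose that
$$
\Phi(\ell,u)=\sum_{k\le N}\ell^ka_k(u)+\sum_{k\le N}u^kb_k(\ell)\tag{B1}
$$
vanishes on a connected open set $U\subset\mathbb R^2$. Then $\Phi$ vanishes on the product of the two projections of $U$. To see this, fix $N+1$ values of $\ell$ in a small rectangle inside $U$ and solve the Vandermonde system. This shows that each $a_k$ is locally a polynomial, and likewise each $b_k$. They are therefore polynomials on the projections, which are intervals. So $\Phi$ is a polynomial on the product, and it vanishes on an open subset.

Let $\Sigma$ be a slice of positive dimension, and let $h$ satisfy the equations of Definition 1 for $f^\sharp$. For each fixed coordinate $j$, choose one interval $[\ell_j,u_j]\subset J_j$ with an endpoint at the fixed value and length in $(m_j,m_j')$. For each free coordinate, let $U_j$ and $U_j'$ be the sets of pairs $(\ell_j,u_j)$ in the interior of $J_j$ with length in $(m_j,m_j')$ and $(m_j',m_j'')$, respectively. The set $U_j$ is convex, and $U_j'$ lies in the product of its projections.

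Put $\Phi=\int_Fh\,\Pi$, viewed as a function of the free edges and extended by oriented integrals. In each pair $(\ell_j,u_j)$ it has the form (B1). It vanishes on $\prod_jU_j$, where $\eta=0$. Applying the fact to one pair at a time shows that it vanishes on $\prod_jU_j'$.

On that set $\eta>0$, so the equations for $h$ reduce to $\int_Fh=0$. Every relative interior point of $\Sigma$ is a corner of one of these faces. Mixed differences then show that $h$ integrates to zero over all small rectangles near that point. Hence $h=0$ a.e.

*Part (b).* We show by induction on $p$ that every long $J$ is complete. Points were treated above. On a proper slice of positive dimension, hold the edges of the fixed coordinates constant, with one of them at the fixed value. After normalization, the face densities form a lower-dimensional model of the same kind. So all proper slices are complete.

Let $\mathcal N$ be the space of complex smooth $g$ on $J$ with $Mg=0$ on $\mathcal X_J$. It is finite-dimensional by Lemma 1(b). Translating the support shows that $\mathcal N$ is closed under each $\partial_j$. If $\mathcal N\ne\{0\}$, these commuting operators have a common eigenvector, which is a multiple of $e^{\zeta\cdot z}$ for some $\zeta\in\mathbb C^p$. Then
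$$
E\exp\Big(\sum_j\zeta_jr_jV_j\Big)=0
$$
for an open set of side lengths $r$. The left side is entire in $r$ and equals one at $r=0$. This is a contradiction, so $\mathcal N=\{0\}$.

Finally, let $g$ be bounded with $Mg=0$ on $\mathcal X_J$. By translation invariance, its mollifications are smooth solutions on slightly smaller long rectangles. They vanish, so $g=0$ a.e. ∎

### Proof of Proposition 1

Choose a smooth $\kappa\ge0$ with compact support in $(\inf I_j,\inf u_j)$, such that $\kappa(t)>0$ and $\|\kappa\|_\infty\int\kappa<1/2$. Let $K$ move the $j$th coordinate from $s$ to $s'>s$ with density $\kappa(s)\kappa(s')$, and otherwise leave $z$ unchanged. As an operator in total variation, $K$ is at distance less than one from the identity. It is therefore injective.

The report has conditional support $B(x)$ and density
$$
\tilde f(z\mid x)=f(z\mid x)\Big(1-\kappa(z_j)\int_{z_j}^\infty\kappa\Big)+\kappa(z_j)\int_{\ell_j(x)}^{z_j}\kappa(s)f(s,z_{-j}\mid x)\,ds.
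$$
This is smooth and positive. So $\tilde f$, observed without error, is admissible and observationally equivalent to $(f,K)$.

Positive mass crosses $t$ upward whenever $\ell_j(x)<t$, and none crosses downward. This gives the strict inequality. Because the edge gradients are independent, a symmetry and relabeling that preserve every $B(x)$ must fix every edge value. They must therefore fix $t$ in coordinate $j$, which contradicts the inequality. ∎

## Appendix C. Supporting Lemmas

For a slice $\Sigma$ of $J$, write $M_\Sigma h(x,F)=\int_Fh\,f(\cdot\mid x)$, with $(x,F)$ as in Definition 1. Let $|M_\Sigma h|_S$ be the supremum of its absolute value over such pairs with $x\in S$.

**Lemma 1.** *Suppose Assumption 2 holds, and let $J\subset I$ be a compact rectangle.*

*(a) Suppose all slices of dimension at most $q$ are complete. Then there are a compact $S\subset\mathcal X_J$ and a constant $C$ such that, for all these slices and all $h\in\mathcal A(\Sigma)$,*
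$$
\|h\|_\Sigma\le C\,|M_\Sigma h|_S.
$$

*(b) Suppose all slices of dimension less than $p$ are complete. Then the bounded solutions of $Mg=0$ on $\mathcal X_J$ form a finite-dimensional subspace of $L^\infty(J)$.*

*Proof.* We use induction on $q$. For $q=0$, each point of $J$ is a corner of a support inside $J$. By moving the edges, nearby points of $J$ are corners of nearby supports inside $J$. Compactness of $J$ gives one compact $S$ that serves all points. The density is bounded below over $S$, which gives the inequality.

Now let $q\ge1$, and suppose the inequality holds in lower dimensions with a set $S_0$. Let $\Sigma$ have dimension $q$ and let $h\in\mathcal A(\Sigma)$. For a set $A$ of free coordinates, put
$$
N_A(\delta)=\sup\Big\{\Big|\int_Rh\Big|:\ R\subset\Sigma\text{ has sides }r_j\le\delta_j\text{ for }j\in A\Big\}.
$$
Thus $N_\emptyset=\|h\|_\Sigma$.

*Step 1: thin rectangles.* We claim that, for nonempty $A$ and small $\delta$,
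$$
N_A(\delta)\le C\,|M_\Sigma h|_{S_1}+C\sum_{D\subsetneq A}\delta^{A\setminus D}N_D(\delta).\tag{C1}
$$
Here $S_1\subset\mathcal X_J$ is compact. The set $S_1$, the constant and the bound on $\delta$ do not depend on $\Sigma$ or $h$.

Take $P=\prod_{j\in A}[s_j,s_j+r_j]\subset\prod_{j\in A}J_j$ with $r_j\le\delta_j$. Let $\Sigma'$ be the slice of $\Sigma$ on which $z_j=s_j$ for $j\in A$. Let $h_P\in\mathcal A(\Sigma')$ be the result of integrating $h$ over $P$ in those coordinates.

Consider a pair $(x,F')$ for $\Sigma'$ with $x\in S_0$. Let $F$ be the face obtained from $F'$ by freeing the coordinates in $A$. For $j\in A$, raise the edge that equals $s_j$ to $s_j+r_j$. The moved supports stay inside $J$, and the moved covariate values stay in a fixed compact set $S_1\subset\mathcal X_J$.

Apply (A3) on $F$. Its left side is at most $2^p|M_\Sigma h|_{S_1}$ in absolute value. By (A2), a term with $D\ne A$ is at most $C\delta^{A\setminus D}N_D(\delta)$.

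In the term with $D=A$, freeze the coordinates $z_j$, $j\in A$, of the weight $f$ at $s_j$. The term becomes $\pm M_{\Sigma'}h_P(x,F')$. By (A2), the error is at most $C(\max_j\delta_j)N_A(\delta)$. Indeed, the change in the weight is $O(\max_j\delta_j)$, as are its derivatives in the other coordinates, and a derivative in $j\in A$ comes with a factor $r_j$.

We have shown that
$$
|M_{\Sigma'}h_P|_{S_0}\le2^p|M_\Sigma h|_{S_1}+C\sum_{D\subsetneq A}\delta^{A\setminus D}N_D(\delta)+C(\max_j\delta_j)N_A(\delta).
$$
By the induction hypothesis, $\|h_P\|_{\Sigma'}$ is at most a constant times the left side. Its supremum over $P$ is $N_A(\delta)$, which is finite. For small $\delta$ the last term can be absorbed, and (C1) follows.

*Step 2: solutions are bounded functions.* Suppose $M_\Sigma h=0$. Induction on $|A|$ in (C1) gives $N_A(\delta)\le C\delta^A\|h\|_\Sigma$. Take $A$ to be the set of all free coordinates. Then $|\int_Rh|\le C\|h\|_\Sigma\operatorname{vol}(R)$ for small rectangles, and by additivity for all rectangles. Hence $h$ is a bounded function, and
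$$
\|h\|_\infty\le C\|h\|_\Sigma.
$$

So far we have not used completeness in dimension $q$. The last bound makes the primitives of solutions with $\|h\|_\Sigma\le1$ uniformly Lipschitz. The unit ball of the solution space is then compact by the Arzelà–Ascoli theorem. With $q=p$, this proves (b).

*Step 3: compactness.* Suppose (a) fails in dimension $q$. Take increasing compact sets $S_n\subset\mathcal X_J$ that eventually contain every compact subset of $\mathcal X_J$. Then there are slices $\Sigma_n$ and elements $h_n$ with $\|h_n\|_{\Sigma_n}=1$ and $|M_{\Sigma_n}h_n|_{S_n}\to0$. Along a subsequence, the slices have the same free coordinates and converge to a slice $\Sigma$. Identify them through those coordinates.

By (C1) with $|A|=1$, the primitives satisfy, for nearby $z$ and $z'$,
$$
|H_n(z)-H_n(z')|\le\epsilon_n+C|z-z'|,\qquad\epsilon_n\to0.
$$
Each $H_n$ is uniformly continuous, so the sequence is equicontinuous. It is also bounded. A subsequence of $h_n$ therefore converges to some $h\in\mathcal A(\Sigma)$ with $\|h\|_\Sigma=1$.

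Take a pair $(x,F)$ for $\Sigma$. Move the edges that define $F$ to the position of $\Sigma_n$. For large $n$ this gives pairs $(x_n,F_n)$ for $\Sigma_n$, with $x_n\to x$ in $\mathcal X_J$. By (A2),
$$
M_\Sigma h(x,F)=\lim_nM_{\Sigma_n}h_n(x_n,F_n)=0.
$$
Step 2 shows that $h$ is bounded, and completeness gives $h=0$. This contradicts $\|h\|_\Sigma=1$. ∎

**Lemma 2.** *Let $(f,K)$ and $(\tilde f,\tilde K)$ be admissible and observationally equivalent, and let $\tilde g$ be bounded and Borel. There are bounded functions $g_n$ on $I$ such that $Mg_n\to\tilde M\tilde g$ uniformly on compact subsets of $\mathcal X$. For every complete $J$, they converge in $\mathcal A(J)$ to a limit $g$ that satisfies (A4), with $S$ and $C$ independent of $\tilde g$.*

*Proof.* For a bounded Borel function $\psi$ of the report, write $K\psi(z)=\int\psi(w)K(dw\mid z)$. Observational equivalence gives $M(K\psi)=\tilde M(\tilde K\psi)$ for almost every $x$. Both sides are continuous, so equality holds on all of $\mathcal X$.

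Let $Q$ be a compact rectangle in the rival's latent range. The functions $\tilde K\psi$ are dense in $L^1(Q)$. Otherwise, by the Hahn–Banach theorem, some nonzero $\phi\in L^\infty(Q)$ would be orthogonal to all of them. Then $\tilde K$ would map the measure $\phi\,dz$ to zero, contrary to Assumption 1(ii).

A diagonal argument now gives $\psi_n$ with $\tilde K\psi_n\to\tilde g$ in $L^1$ on every such $Q$. Put $g_n=K\psi_n$. Then
$$
Mg_n=\tilde M(\tilde K\psi_n)\longrightarrow\tilde M\tilde g
$$
uniformly on compact sets. By Lemma 1(a) with $q=p$, the sequence $g_n$ is Cauchy in $\mathcal A(J)$. Passing to the limit in (A2) and in Lemma 1(a) gives both parts of (A4). ∎
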